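# The Exact Scope of Blackwell's Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell proved that a convex target in a finite repeated game with vector payoffs is either approachable by one player or excludable by the other. This paper identifies the games in which this dichotomy holds for all targets, and the targets for which it holds in all finite games. The games are those whose scalar values exist and form a convex or concave function; equivalently, one player is a dictator. This characterization is stable: up to universal constants, independent of the dimension, the duality gap of the repeated game equals its distance from a dictatorship. The targets are the convex sets, the complements of convex sets, and the unions of parallel hyperplanes.

## 1. Introduction.

Two players repeatedly choose actions $x_t\in\mathcal X$ and $y_t\in\mathcal Y$, producing payoffs $f(x_t,y_t)\in\mathbb R^d$. A closed target $S$ is *approachable* if the first player can make the average payoff converge to it. It is *excludable* if the second player can keep the average a fixed distance away from it from some time on. Call $S$ *determined* if one of these holds. For half-lines in $\mathbb R$, determinacy is the minimax theorem.

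How far this extends was the subject of Blackwell's founding paper [2]. For finite games, he showed that convex sets are determined, and that all sets are determined when $d=1$. He also gave a planar game with an undetermined target. Hou [5] and Spinat [13] later characterized the approachable sets, and general dichotomies were obtained by weakening the definitions. Vieille [15] allowed strategies to depend on the horizon. Telgarsky [14] replaced exclusion by *avoidance*, which only requires the average to leave a neighborhood of $S$ infinitely often.

Telgarsky's guiding question was how equilibrium in the vector game depends on minimax theory for the scalar games $\langle p,f\rangle$. He showed that if these have saddle points, then every set is approachable or avoidable. The present paper answers the question for Blackwell's original dichotomy, in the same setting of arbitrary action sets and bounded payoffs. Write $v(p)$ for the value of $\langle p,f\rangle$, when it exists.

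- Every target is determined if and only if $v$ exists and is convex or concave. This means that one player can select the limiting average freely from a convex set, while the other can only confine it to that set. Every other game has an undetermined target made of at most two convex pieces. (Cf. Theorem 3.2.)

- Let $\Gamma$ be the largest gap between the long-run upper and lower values of a 1-Lipschitz function of the average payoff. Let $\Delta$ be the distance from the scalar values to the convex or concave functions. Then
$$\Delta/361\le\Gamma\le2\Delta,$$
whatever the dimension, the action sets and the size of the payoffs. (Cf. Theorem 4.8.)

- A target is determined in every finite game if and only if it is convex, has convex complement, or is a union of parallel hyperplanes. Up to exchanging the players and projecting onto a line, Blackwell's two positive cases are therefore the only ones. (Cf. Theorem 5.5.)

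No converse to Blackwell's positive results seems to have been known. Failures of determinacy for convex targets are known in other models, such as quitting games (Flesch, Laraki and Perchet [4]). The closest result in spirit comes from another subject. Roos [12] proved that the viscosity and variational solutions of a Hamilton–Jacobi equation with integrable Hamiltonian agree for all initial data only if the Hamiltonian is convex or concave. That theorem is not used here.

Section 2 gives background, including a lemma on how one player can steer the average within a set that the other is approaching. Section 3 uses this lemma to characterize the determined games. Section 4 proves the quantitative theorem, where the main difficulty is to avoid any loss in the dimension. Section 5 classifies the targets, first in the plane and then in general. Examples and the proofs of standard facts are in the appendices.

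## 2. Background.

Let $\rho$ denote Euclidean distance, $B(z,r)$ the closed ball, and $S_\epsilon:=S+B(0,\epsilon)$. The support function of $S$ is $\sigma_S(p):=\sup_{z\in S}\langle p,z\rangle$. A *continuum* is a nonempty compact connected set.

A game consists of nonempty sets $\mathcal X,\mathcal Y$, which also name the players, and a function $f:\mathcal X\times\mathcal Y\to\mathbb R^d$ with $\|f\|\le\gamma$. Moves are simultaneous, and a strategy chooses the next action as a function of all past actions. Put $\phi_t:=t^{-1}\sum_{i\le t}f(x_i,y_i)$. A *finite game* is the mixed extension of a finite matrix with entries in $\mathbb R^d$.

**Definition 2.1.** A player can *approach* a closed set $S$ if he has a strategy under which $\rho(\phi_t,S)\to0$, uniformly over the strategies of his opponent. The set $S$ is *excludable* if $\mathcal Y$ can approach a compact set disjoint from $S$. It is *determined* if it is excludable or $\mathcal X$ can approach it.

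By compactness, a player who can approach $S$ can also approach its intersection with any compact convex set containing the payoffs.

**Definition 2.2.** The upper and lower scalar values are
$$v^+(p):=\inf_x\sup_y\langle p,f(x,y)\rangle,\qquad v^-(p):=\sup_y\inf_x\langle p,f(x,y)\rangle .$$
The game *has scalar values* if $v^+=v^-$. The common function is then denoted by $v$.

Both functions are positively homogeneous and $\gamma$-Lipschitz, and $v^-\le v^+$. Finite games have scalar values, as do games with the minimax property of [14]. Exchanging the players replaces $v^\pm(p)$ by $-v^\mp(-p)$. Statements about one player will be used freely for the other.

**Definition 2.3.** A nonempty compact set $K$ is an *$\mathcal X$-set* if, for every $\phi\in\mathbb R^d$ and every nearest point $\psi$ of $K$ to $\phi$,
$$v^+(\phi-\psi)\le\langle\phi-\psi,\psi\rangle .\tag{1}$$
Exchanging the players defines *$\mathcal Y$-sets*.

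These correspond to the B-sets of [13] and the A-sets of [14]. The next two statements are known. Appendix B proves them in the form used here.

**Theorem 2.4** (Blackwell [2], Hou [5], Spinat [13], Telgarsky [14]). *$\mathcal X$ can approach a closed set if and only if it contains an $\mathcal X$-set.*

For finite games, the same characterization holds when actions are sampled and convergence is almost sure (see Perchet [10, Theorem 1.2]). The results below therefore also apply to that model.

**Proposition 2.5.**

1. *If $\mathcal X$ can approach $S$, then $v^+\le\sigma_S$. If $\mathcal Y$ can approach $S$, then $\inf_{z\in S}\langle p,z\rangle\le v^-(p)$ for all $p$. Both converses hold for nonempty closed convex $S$.*
2. *A player who can approach a finite union of pairwise disjoint closed sets can approach one of them.*
3. *A Hausdorff limit of $\mathcal X$-sets is an $\mathcal X$-set.*

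In particular, $\mathcal X$ can approach the halfspace $\{\langle p,z\rangle\le v^+(p)\}$, and $\mathcal Y$ can approach $\{\langle p,z\rangle\ge v^-(p)\}$.

The following lemma drives all the constructions. It is a form of the viability property of B-sets (As Soulaimani, Quincampoix and Sorin [1]). Its proof is the extremal aiming argument of Krasovskii and Subbotin [8].

**Lemma 2.6.** *Let $K$ be an $\mathcal X$-set, let $z\in K$, and let $T$ be a closed convex set which $\mathcal Y$ can approach. Then $K\cap\operatorname{conv}(\{z\}\cup T)$ contains a continuum which meets $(1-\theta)z+\theta T$ for every $\theta\in[0,1]$. In particular, this continuum contains $z$ and meets $T$.*

*Proof.* We may take $T$ compact. Let $M$ be the diameter of $K\cup T$, fix $\eta\in(0,1)$, and put $z_0:=z$. Given $z_k$, let $\psi_k$ be a nearest point of $K$, and put $p_k:=z_k-\psi_k$. By Proposition 2.5(1) and (1), some $w_k\in T$ satisfies
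$$\langle p_k,w_k\rangle\le v^-(p_k)\le v^+(p_k)\le\langle p_k,\psi_k\rangle .$$
Put $z_{k+1}:=(1-\eta)z_k+\eta w_k$. Then
$$\rho(z_{k+1},K)^2\le\|(1-\eta)p_k+\eta(w_k-\psi_k)\|^2\le(1-\eta)^2\rho(z_k,K)^2+\eta^2M^2,$$
so $\rho(z_k,K)^2\le\eta M^2$ by induction. Moreover $z_k\in(1-\theta_k)z+\theta_kT$, where $\theta_k:=1-(1-\eta)^k$.

Stop once $\theta_k\ge1-\eta$, and join consecutive points by segments. The resulting path lies in $\operatorname{conv}(\{z\}\cup T)$ and stays within $(\sqrt\eta+\eta)M$ of $K$. It passes within $\eta M$ of each set $(1-\theta)z+\theta T$. A subsequential Hausdorff limit as $\eta\to0$ is the required continuum. ∎

Determinacy can also be expressed numerically.

**Definition 2.7.** For continuous $g:\mathbb R^d\to\mathbb R$, put
$$V^+(g):=\inf\{c:\mathcal X\text{ can approach }\{g\le c\}\},\qquad V^-(g):=\sup\{c:\mathcal Y\text{ can approach }\{g\ge c\}\}.$$
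Say that $g$ *has a uniform value* if $V^+(g)=V^-(g)$.

These are the best bounds on $g(\phi_t)$ that the players can guarantee for all large $t$. Playing their strategies against each other shows that $V^-(g)\le V^+(g)$.

**Proposition 2.8.** *A continuous function has a uniform value if and only if all its sublevel sets are determined.*

*Proof.* If $V^-(g)<c<V^+(g)$, then $\{g\le c\}$ is undetermined. Conversely, suppose $\{g\le c\}$ is undetermined. It is not excludable, so $V^-(g)\le c$. If also $V^+(g)\le c$, then each set $\{g\le c+1/n\}\cap B(0,\gamma)$ contains an $\mathcal X$-set. By Proposition 2.5(3), so does $\{g\le c\}$, a contradiction. ∎

## 3. Determined Games.

There is one evident way for all targets to be determined.

**Definition 3.1.** A player is a *dictator* if there is a nonempty compact convex set $C$ such that he can approach $\{c\}$ for each $c\in C$, and his opponent can approach $C$.

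There is no other way. The proof cuts a minimal convex approachable set in two, and opens a gap through which the opponent cannot escape.

**Theorem 3.2.** *For any game, the following are equivalent.*

1. *Every closed set is determined.*
2. *Every union of at most two disjoint compact convex sets is determined.*
3. *The game has scalar values, and $v$ is convex or concave.*
4. *One of the players is a dictator.*

*Proof.* $(3)\Rightarrow(4)$. If $v$ is convex, then $v=\sigma_C$ for a nonempty compact convex $C$. By Proposition 2.5(1), $\mathcal Y$ is a dictator with this $C$. The concave case is symmetric.

$(4)\Rightarrow(1)$. If $\mathcal X$ is the dictator, he can approach every closed set meeting $C$, and every other closed set is excludable. If $\mathcal Y$ is the dictator, then $\mathcal X$ can approach every closed set containing $C$, and every other closed set is excludable.

$(1)\Rightarrow(2)$ is immediate.

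$(2)\Rightarrow(3)$. If $v^-(p)<c<v^+(p)$, then $\{\langle p,z\rangle\le c\}\cap B(0,\gamma)$ is undetermined by Proposition 2.5(1). So the game has scalar values.

Consider the compact convex sets which $\mathcal X$ can approach. The condition $v\le\sigma_K$ passes to intersections of chains, so each of these sets contains a minimal one.

Suppose that all the minimal sets are singletons. Each such point $z$ satisfies $v\le\langle\cdot,z\rangle$, and each halfspace $\{\langle p,z\rangle\le v(p)\}$ contains one of them. So $v$ is a minimum of linear functions, and is concave.

Otherwise, let $K$ be a minimal set with more than one point. We show that $v=\sigma_K$. The linear functions which are nonconstant on $K$ are dense. So if $v\ne\sigma_K$, there are $p$ and $c$ with
$$\max\Big\{v(p),\ \min_{z\in K}\langle p,z\rangle\Big\}<c<\sigma_K(p).$$
Put
$$K^+:=K\cap\{\langle p,z\rangle\ge c\},\quad K^-:=K\cap\{\langle p,z\rangle\le c\},\quad T:=B(0,\gamma)\cap\{\langle p,z\rangle\le v(p)\},$$
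and, for $\eta\in(0,1)$,
$$S:=K^+\cup\big((1-\eta)K^-+\eta T\big).$$
The two pieces are compact and convex. They are disjoint because $v(p)<c$.

By Lemma 2.6, every $\mathcal Y$-set meets $K$ at some point $z$, and also meets $(1-\eta)z+\eta T$. Whether $z$ lies in $K^+$ or in $K^-$, the $\mathcal Y$-set meets $S$. Hence $S$ is not excludable.

By minimality, $\mathcal X$ can approach neither $K^+$ nor $K^-$. Thus $\sigma_{K^-}(q)<v(q)$ for some $q$. For small $\eta$, the same inequality holds for the second piece of $S$. By Proposition 2.5(2), $\mathcal X$ cannot approach $S$. This contradicts (2). ∎

**Remark 3.3.** In a finite game, an undetermined set is avoidable by [14], and is weakly approachable or weakly excludable by [15]. So in every finite game without a dictator, avoidance is strictly weaker than exclusion, and knowing the horizon strictly helps at least one player.

## 4. The Duality Gap.

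Theorem 3.2 leaves open whether a game far from any dictatorship can be almost determined, perhaps in high dimension. This section shows that it cannot.

**Definition 4.1.** The *duality gap* of a game and its *distance from dictatorship* are
$$\Gamma:=\sup_{g\ \text{1-Lipschitz}}\big(V^+(g)-V^-(g)\big),\qquad \Delta:=\inf_u\ \max_{\pm}\ \max_{\|p\|=1}|v^\pm(p)-u(p)|,$$
where $u$ ranges over the positively homogeneous functions $\mathbb R^d\to\mathbb R$ which are convex or concave.

Exchanging the players changes neither quantity. In Sections 4.1 and 4.2, assume that the game has scalar values, and fix $\delta>\Gamma$. The gap enters only through the following test.

**Lemma 4.2.** *Let $A_1,\dots,A_n$ be closed sets at pairwise distance greater than $2\delta$, whose union meets every $\mathcal Y$-set. Then $\mathcal X$ can approach $(A_i)_\delta$ for some $i$.*

*Proof.* Let $g$ be the distance to the union. Then $V^-(g)\le0$, so $V^+(g)<\delta$. Hence $\mathcal X$ can approach the disjoint union of the sets $(A_i)_\delta$, and Proposition 2.5(2) applies. ∎

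### 4.1. Approximate Convexity.

The first test sets are built from hooks, which catch a $\mathcal Y$-set as it is steered toward a halfspace.

**Lemma 4.3.** *Let $s,t$ be affine functions on $\mathbb R^d$, and suppose that $\mathcal X$ can approach $\{s\ge b\}$. A $\mathcal Y$-set which meets $\{a\le s\le b,\ t\le c\}$ also meets*
$$\{s=b,\ t\le c\}\cup\{a\le s\le b,\ t=c\}.$$

*Proof.* Lemma 2.6 gives a continuum in the $\mathcal Y$-set which contains the given point, lies in $\{s\ge a\}$, and meets $\{s\ge b\}$. The function $\max\{s-b,t-c\}$ vanishes somewhere on it. ∎

The next lemma decides which player will be the approximate dictator. Put $w(p):=v(p)+v(-p)$.

**Lemma 4.4.** *Either $w\le6\delta$ on the whole unit sphere, or $w\ge-6\delta$ on the whole unit sphere.*

*Proof.* Suppose that unit vectors $p,q$ satisfy $w(p)>6\delta$ and $w(q)<-6\delta$. Define the 1-Lipschitz functions
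$$s(z):=\langle q,z\rangle-v(q),\qquad t(z):=\langle p,z\rangle+v(-p).$$
Then $\mathcal X$ can approach each of $\{s\le0\}$ and $\{s\ge6\delta\}$. The two hooks
$$\begin{aligned}A_1&:=\{s=0,\ t\ge2\delta\}\cup\{0\le s\le3\delta,\ t=2\delta\},\\ A_2&:=\{s=6\delta,\ t\le5\delta\}\cup\{3\delta\le s\le6\delta,\ t=5\delta\}\end{aligned}$$
are at distance at least $3\delta$.

Let $L$ be a $\mathcal Y$-set which misses $A_1$. By Lemma 2.6, it contains a continuum joining $\{s\le0\}$ to $\{s\ge6\delta\}$. So it has a point with $s=0$, where necessarily $t<2\delta$. By Lemma 4.3, it has a point with $s=3\delta$ and $t\le2\delta$. A second application of that lemma shows that $L$ meets $A_2$.

By Lemma 4.2, $\mathcal X$ can therefore approach $\{t\ge\delta\}$ or $\{t\le6\delta\}$. But Proposition 2.5(1) shows that $\inf t\le0$ and $\sup t\ge w(p)>6\delta$ on every set which $\mathcal X$ can approach. ∎

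Exchanging the players changes the sign of $w$. Assume from now on that $w\ge-6\delta$ on the unit sphere, and put $\kappa:=9\delta$.

**Lemma 4.5.** *For all $p,q\in\mathbb R^d$,*
$$v(p+q)\le v(p)+v(q)+\kappa(\|p\|+\|q\|).\tag{2}$$

*Proof.* First let $p,q$ be unit vectors, and put $s(z):=v(q)-\langle q,z\rangle$ and $t(z):=\langle p,z\rangle-v(p)$. Then $\mathcal X$ can approach each of $\{s\ge0\}$ and $\{t\le0\}$. The sets
$$A_1:=\{s\le-8\delta,\ t\le0\},\qquad A_2:=\{s\ge0,\ t\le3\delta\}\cup\{-8\delta\le s\le0,\ t=3\delta\}$$
are at distance at least $3\delta$. Every $\mathcal Y$-set has a point with $t\le0$. If that point is in neither set, then it has $-8\delta<s<0$, and the $\mathcal Y$-set meets $A_2$ by Lemma 4.3. So Lemma 4.2 applies.

If $\mathcal X$ could approach $(A_1)_\delta\subseteq\{s\le-7\delta\}$, then $w(q)\le-7\delta$, contrary to assumption. So he can approach
$$(A_2)_\delta\subseteq\{\langle p,z\rangle\le v(p)+4\delta,\ \langle q,z\rangle\le v(q)+9\delta\}.$$
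Proposition 2.5(1) gives $v(\alpha p+\beta q)\le\alpha v(p)+\beta v(q)+\kappa(\alpha+\beta)$ for all $\alpha,\beta\ge0$. This is (2). ∎

### 4.2. Removing the Dimension.

An approximately convex function is close to a convex one (Hyers and Ulam [6]), but in general the bound deteriorates with the dimension (Casini and Papini [3]). To avoid such a loss, we will use the game a second time. The candidate for the dictator's set is the compact convex set
$$C:=\{z:\langle p,z\rangle\le v(p)+4\kappa\ \text{ for all unit }p\}.$$
By Proposition 2.5(1), $\mathcal Y$ can approach $B(c,4\kappa)$ for each $c\in C$.

The next lemma produces points of $C$ from any bounded set which $\mathcal Y$ can approach, with a loss logarithmic in its radius. The proof combines Maurey's sampling argument (see Pisier [11]) with dyadic averaging, as in Kalton's work on quasi-linear maps [7].

**Lemma 4.6.** *Let $\|p_0\|=1$ and $r\ge\kappa$. Suppose that $\mathcal Y$ can approach $B(z_0,r)\cap\{\langle p_0,z\rangle\ge h\}$. Then $C$ is nonempty, and*
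$$\sigma_C(p_0)\ge h-\kappa\big(3+2\log_2(r/\kappa)\big).$$

*Proof.* Put $k:=\lceil2\log_2(2r/\kappa)\rceil$. It suffices to find a point of $C$ with $\langle p_0,z\rangle\ge h-k\kappa$. Suppose there is none. By compactness, this inequality is inconsistent with finitely many of the inequalities defining $C$. Farkas' lemma, with the multipliers of the latter normalized to sum to one, gives a finitely supported random unit vector $P$ and a number $\lambda\ge0$ such that
$$\mathsf EP=\lambda p_0,\qquad \mathsf Ev(P)+4\kappa<\lambda(h-k\kappa).\tag{3}$$

Let $P_j$ be the average of $2^j$ independent copies of $P$. Computing the variance gives $\mathsf E\|P_j-\lambda p_0\|\le2^{-j/2}$. Since $P_{j+1}$ is the average of two copies of $P_j$, inequality (2) gives
$$\mathsf Ev(P_{j+1})\le\mathsf Ev(P_j)+\kappa(\lambda+2^{-j/2}).$$
Summing over $j<k$,
$$\mathsf Ev(P_k)\le\mathsf Ev(P)+\lambda k\kappa+\tfrac72\kappa .$$

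On the other hand, the hypothesis and Proposition 2.5(1) give
$$v(P_k)\ge\lambda h+\langle P_k-\lambda p_0,z_0\rangle-r\|P_k-\lambda p_0\|.$$
Hence $\mathsf Ev(P_k)\ge\lambda h-r2^{-k/2}\ge\lambda h-\kappa/2$. Together, the two bounds on $\mathsf Ev(P_k)$ contradict (3). ∎

Applying the lemma to a ball containing all the payoffs shows that $C\ne\emptyset$. The remaining step makes the radius $r$ comparable to the error being estimated, so that the logarithm can be absorbed.

**Proposition 4.7.** *On the unit sphere, $-4\kappa\le v-\sigma_C\le40\kappa$.*

*Proof.* The first inequality follows from the definition of $C$. Let $m$ be the maximum of $v-\sigma_C$ on the unit sphere, attained at $p_0$. We may assume $m>16\kappa$.

*A set near $C$ which $\mathcal Y$ can approach.* Put $E:=C_{m+\kappa}\cap\{\langle p_0,z\rangle\ge v(p_0)\}$. This set is nonempty, and Lagrange duality gives
$$\min_{z\in E}\langle p,z\rangle=\sup_{\lambda\ge0}\Big[\lambda v(p_0)-\sigma_C(\lambda p_0-p)-(m+\kappa)\|\lambda p_0-p\|\Big].$$
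By (2) and the definition of $m$,
$$\lambda v(p_0)\le v(p)+\kappa\|p\|+\sigma_C(\lambda p_0-p)+(m+\kappa)\|\lambda p_0-p\|.$$
So the minimum is at most $v(p)+\kappa\|p\|$. By Proposition 2.5(1), $\mathcal Y$ can approach the compact convex set $Z:=E_\kappa$. Every $z\in Z$ satisfies
$$\rho(z,C)\le m+2\kappa,\qquad\langle p_0,z\rangle\ge v(p_0)-\kappa.\tag{4}$$

*Breaking it into separated pieces.* Let $N$ be a maximal subset of $C$ with pairwise distances at least $m$. It is finite, and $C\subseteq N_m$. For $c\in N$, let $Z(c)$ be the set of $z\in Z$ for which $c$ is a nearest point of $N$. By (4),
$$\|z-c\|\le2m+2\kappa\qquad\text{for }z\in Z(c).\tag{5}$$
Shrink each cell toward its point of $N$, and thicken it:
$$A(c):=\big(\tfrac34Z(c)+\tfrac14c\big)_\kappa .$$
If $z\in Z(c)$ and $z'\in Z(c')$, then $\langle z-z',c-c'\rangle\ge0$. For $c\ne c'$ it follows that
$$\big\|\tfrac34(z-z')+\tfrac14(c-c')\big\|\ge\tfrac14\|c-c'\|\ge m/4 .$$
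So the sets $A(c)$ are at pairwise distance at least $m/4-2\kappa>2\delta$.

By Lemma 2.6, every $\mathcal X$-set meets $Z$, say at $z\in Z(c)$. By the same lemma it meets $\frac34z+\frac14B(c,4\kappa)$, which is contained in $A(c)$. Lemma 4.2, with the players exchanged, now shows that $\mathcal Y$ can approach $A(c)_\delta$ for some $c\in N$.

*Estimating $m$.* By (4), (5) and $\delta\le\kappa<m/16$,
$$A(c)_\delta\subseteq B(c,2m)\cap\big\{\langle p_0,z\rangle\ge v(p_0)-\tfrac12m-\tfrac72\kappa\big\}.$$
Lemma 4.6 with $r=2m$ gives
$$v(p_0)-m=\sigma_C(p_0)\ge v(p_0)-\tfrac12m-\tfrac72\kappa-\kappa\big(5+2\log_2(m/\kappa)\big).$$
Thus $m/\kappa\le17+4\log_2(m/\kappa)$, which forces $m/\kappa<40$. ∎

### 4.3. Duality Gap and Dictatorship.

It remains to drop the assumption of scalar values and to prove the reverse bound.

**Theorem 4.8.** *Every game satisfies $\Delta/361\le\Gamma\le2\Delta$.*

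*Proof.* Suppose that $v^+$ and $v^-$ are within $\epsilon$ of a support function $\sigma_C$ on the unit sphere. Then $\mathcal X$ can approach $C_\epsilon$, and $\mathcal Y$ can approach $B(c,\epsilon)$ for each $c\in C$. For 1-Lipschitz $g$ this gives
$$\max_Cg-\epsilon\le V^-(g)\le V^+(g)\le\max_Cg+\epsilon .$$
The concave case is symmetric. Hence $\Gamma\le2\Delta$.

For the other bound, consider the auxiliary game in which $\mathcal Y$ chooses a map $h:\mathcal X\to\mathcal Y$ and the payoff is $f(x,h(x))$. Both its scalar values equal the original $v^+$. By Definition 2.3, it has the same $\mathcal X$-sets, and each original $\mathcal Y$-set is still a $\mathcal Y$-set. So its duality gap is at most $\Gamma$.

For each $\delta>\Gamma$, Proposition 4.7 applied to the auxiliary game places $v^+$ within $40\kappa=360\delta$ of a convex or concave positively homogeneous function on the unit sphere. Finally, $V^\pm(\langle p,\cdot\rangle)=v^\pm(p)$ by Proposition 2.5(1), so $v^+-v^-\le\Gamma$ on the unit sphere. Thus $\Delta\le360\delta+\Gamma$. Let $\delta\downarrow\Gamma$. ∎

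The constant 361 has not been optimized.

## 5. Determined Targets.

Now fix the target and vary the game. Call a closed set $S\subseteq\mathbb R^d$ *universally determined* if it is determined in every finite game with payoffs in $\mathbb R^d$. Call it *striped* if it is a union of parallel hyperplanes. Throughout this section, $U:=\mathbb R^d\setminus S$.

### 5.1. Sufficient Conditions.

The positive cases are essentially those of Blackwell [2].

**Proposition 5.1.** *Let $S$ be closed. If $S$ is convex, $U$ is convex, or $S$ is striped, then $S$ is determined in every game with scalar values.*

*Proof.* Assume that $S$ and $U$ are nonempty, the other cases being trivial.

If $S$ is convex and $\mathcal X$ cannot approach it, then $\sigma_S(p)<v(p)$ for some $p$. So $\mathcal Y$ excludes $S$ by approaching $\{\langle p,z\rangle\ge v(p)\}$.

Suppose that $U$ is convex and $S$ is not excludable. Write $U$ as an increasing union of nonempty compact convex sets $T_n$. Since $\mathcal Y$ cannot approach $T_n$, some unit $p_n$ satisfies $\langle p_n,z\rangle>v(p_n)$ on $T_n$. Let $p$ be a limit point of $(p_n)$. Then $\langle p,z\rangle\ge v(p)$ on $U$, and the inequality is strict because $U$ is open. So $S$ contains $\{\langle p,z\rangle\le v(p)\}$, which $\mathcal X$ can approach.

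If $S$ is striped with unit normal $p$, it suffices to consider the one-dimensional game $\langle p,f\rangle$. Every positively homogeneous function on $\mathbb R$ is convex or concave, so Theorem 3.2 applies. ∎

### 5.2. Necessary Conditions in the Plane.

One family of games supplies all the counterexamples. Let $C=\operatorname{conv}\{c_1,\dots,c_n\}\subseteq\mathbb R^2$ and $a,a'\in\mathbb R^2$. In the game $G(C,a,a')$, the player $\mathcal X$ chooses a row and $\mathcal Y$ a column of
$$\begin{pmatrix}a&a'\\c_1&c_1\\\vdots&\vdots\\c_n&c_n\end{pmatrix}.$$
This game has two properties.

- **(G1)** $\mathcal Y$ can approach each of $\operatorname{conv}(C\cup\{a\})$ and $\operatorname{conv}(C\cup\{a'\})$.
- **(G2)** Every $\mathcal Y$-set contains $\operatorname{conv}(C\cup\{z\})$ for some $z\in[a,a']$.

For (G1), repeat a column. For (G2), note that $\mathcal X$ can approach $[a,a']$ and each point of $C$. By Lemma 2.6, a $\mathcal Y$-set contains some $z\in[a,a']$, and then contains $[z,c]$ for every $c\in C$.

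Sending $a$ and $a'$ to infinity forces a universally determined set to contain a whole line.

**Lemma 5.2.** *Let $S\subseteq\mathbb R^2$ be universally determined, and let $C\subseteq U$ be the convex hull of a nonempty finite set. Let $q\ne0$ and $\beta>\sigma_C(q)$. Suppose that $\operatorname{conv}(C\cup\{z\})$ meets $S$ whenever $\langle q,z\rangle=\beta$. Then $S$ contains a line $\{\langle q,z\rangle=\beta'\}$ with $\sigma_C(q)<\beta'\le\beta$.*

*Proof.* Choose affine coordinates $(s,t)$ such that $t=\langle q,z\rangle-\sigma_C(q)$ and the axis $\{s=0\}$ passes through a highest and a lowest point of $C$. Then, for some $h\ge0$ and $M>0$,
$$\{0\}\times[-h,0]\subseteq C\subseteq[-M,M]\times[-h,0].$$
Put $b:=\beta-\sigma_C(q)$. Fix $t_0>0$ with $\{0\}\times[-h,t_0)\subseteq U$. For large $R$, put
$$a_\pm:=(\pm R,b),\qquad T_\pm:=\operatorname{conv}(C\cup\{a_\pm\}),\qquad\ell_\pm:=t\mp bs/R .$$
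Then $\ell_\pm\le bM/R<t_0$ on $T_\pm$. Moreover,
$$S\cap T_+\subseteq\{s>0\},\qquad S\cap T_-\subseteq\{s<0\}.\tag{6}$$
Indeed, suppose that $(1-\theta)c+\theta a_+$ has $s\le0$, where $c\in C$. Then $\theta\le M/R$, and the point is within $O(1/R)$ of the horizontal segment from $c$ to the axis. That segment lies in $C$, so the point lies in $U$ for large $R$. The second inclusion is symmetric.

By (G2) and the hypothesis, $S$ is not excludable in $G(C,a_-,a_+)$. So there is an $\mathcal X$-set
$$K\subseteq S\cap\operatorname{conv}(C\cup\{a_-,a_+\}).$$
By (G1) and Lemma 2.6, $K$ contains a continuum joining $T_+$ to $T_-$. By (6), this continuum meets the axis. Let $(0,t_R)$ be the lowest point of $K$ on the axis. Then $t_0\le t_R\le b$.

Let $z\in K$ have $s(z)\ge0$. The continuum of Lemma 2.6 from $z$ to $T_-$ meets the axis, at a point where $\ell_-\ge t_R$. This point lies in $\operatorname{conv}(\{z\}\cup T_-)$, and $\ell_-<t_R$ on $T_-$. Therefore
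$$\ell_-\ge t_R\quad\text{on }K\cap\{s\ge0\}.\tag{7}$$

Now let $Q\subseteq K$ be the continuum from $(0,t_R)$ to $T_+$. On $Q$ we have $\ell_+\le t_R$. Together with (7), this gives
$$|t-t_R|\le bs/R\quad\text{on }Q\cap\{s\ge0\}.$$
At a point of $Q\cap T_+$, (6) and (7) give $2bs/R=\ell_--\ell_+\ge t_0-bM/R$. So $s$ takes every value in $[0,(t_0R/b-M)/2]$ on $Q$.

The same argument applies on the left of the axis. Hence, for each fixed $s\in\mathbb R$ and all large $R$, the set $S$ contains a point $(s,t)$ with $|t-t_R|\le b|s|/R$. Let $R\to\infty$ along a sequence for which $t_R$ converges. Since $S$ is closed, it contains the horizontal line at the limiting height, which lies in $[t_0,b]$. ∎

The hypothesis of this lemma will come from maximality. By Zorn's lemma, each open convex subset of $U$ lies in a maximal one.

**Lemma 5.3.** *Let $S\subseteq\mathbb R^2$ be universally determined. If a nonempty maximal open convex subset $W$ of $U$ contains no line, then $U=W$.*

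*Proof.* The recession cone of $\overline W$ contains no line. Let $\Lambda$ be the set of nonzero $q$ having negative inner product with every nonzero vector of that cone. Then $\Lambda$ is nonempty, open and connected, and $\sigma_W$ is finite and continuous on it. For $q\in\Lambda$, all the sets $\overline W\cap\{\langle q,z\rangle\ge h\}$ are compact. Finally, every $q\neq0$ with $\sigma_W(q)<\infty$ is a limit of vectors $q_n\in\Lambda$ with $\sigma_W(q_n)\to\sigma_W(q)$; take $q_n=q+q_0/n$ for a fixed $q_0\in\Lambda$.

We first show that
$$\{\langle q,z\rangle=\sigma_W(q)\}\subseteq S\qquad\text{whenever }q\ne0\text{ and }\sigma_W(q)<\infty.\tag{8}$$
As $S$ is closed, it suffices to treat unit vectors $q\in\Lambda$. Fix $\xi>0$ and $c_0\in W$ with $\langle q,c_0\rangle>\sigma_W(q)-\xi$. The set
$$\Sigma:=\{z:\rho(z,W)=\xi,\ \langle q,z\rangle\ge\sigma_W(q)-\xi\}$$
is compact.

For $z\in\Sigma$, the interior of $\operatorname{conv}(W\cup\{z\})$ strictly contains $W$, so it contains a point of $S$. That point is interior to $\operatorname{conv}(F\cup\{z\})$ for some finite $F\subseteq W$, and it remains in this hull when $z$ is slightly moved. By compactness, there is a convex hull $C$ of finitely many points of $W$, including $c_0$, such that $\operatorname{conv}(C\cup\{z\})$ meets $S$ for every $z\in\Sigma$.

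If $\langle q,z\rangle=\sigma_W(q)+\xi$, then $[c_0,z]$ meets $\Sigma$, so $\operatorname{conv}(C\cup\{z\})$ meets $S$. By Lemma 5.2, $S$ contains a line $\{\langle q,z\rangle=\beta'\}$ with $|\beta'-\sigma_W(q)|\le\xi$. Letting $\xi\to0$ proves (8).

Now let $z\in U\setminus W$. By separation and (8), $\langle q,z\rangle>\sigma_W(q)$ for some $q$, and hence for some $q\in\Lambda$. Equality never occurs, by (8). Since $\Lambda$ is connected, the strict inequality holds for all $q\in\Lambda$. Choose independent $q_1,q_2\in\Lambda$, and use the coordinates
$$s:=\langle q_1,z\rangle-\sigma_W(q_1),\qquad t:=\langle q_2,z\rangle-\sigma_W(q_2).$$
Then
$$W\subseteq\{s<0,\ t<0\},\qquad U\setminus W\subseteq\{s>0,\ t>0\}.\tag{9}$$

Suppose that $U\ne W$, and fix $u\in U\setminus W$ and $u'\in W$. For large $R$, put
$$C:=[(-R,0),(0,R)],\qquad a:=(R,0),\qquad a':=(0,-R),\qquad o:=(a+a')/2,$$
and write $T(z):=\operatorname{conv}(C\cup\{z\})$. Consider $G(C,a,a')$ with the players exchanged.

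The origin is interior to $T(o)$, and the whole figure scales with $R$. So for large $R$,
$$u\in T(a)\cap T(o),\qquad u'\in T(a')\cap T(o).$$
The set of $z$ with $u\in T(z)$ is $\{u+\lambda(u-c):\lambda\ge0,\ c\in C\}$, which is convex. The same holds for $u'$. Hence every $T(z)$ with $z\in[a,a']$ contains $u$ or $u'$. By (G2), $S$ contains no $\mathcal X$-set.

By (G1) and Lemma 2.6, every $\mathcal Y$-set contains a continuum meeting both $T(a)\subseteq\{t\ge0\}$ and $T(a')\subseteq\{s\le0\}$. By (9), no such continuum lies in $U$. So $S$ is undetermined, a contradiction. ∎

**Proposition 5.4.** *If $S\subseteq\mathbb R^2$ is universally determined, then $S$ is convex, $U$ is convex, or $S$ is striped.*

*Proof.* Suppose that neither $S$ nor $U$ is convex. By Lemma 5.3, every maximal open convex subset of $U$ contains a line, and is therefore a union of parallel lines. In particular, every point of $U$ lies on a line contained in $U$. It now suffices to find a line in $S$, since all lines in $U$ must be parallel to it.

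Motzkin's theorem [9] states that a nonempty closed subset of $\mathbb R^d$ is convex if every point has a unique nearest point in it. So there is an open disc $O\subseteq U$ with two distinct boundary points $a_0,a_1\in S$. Let $L_0,L_1$ be the tangent lines at these points. A maximal open convex set $W$ with $O\subseteq W\subseteq U$ misses some line through each $a_i$, and that line must be $L_i$. As $W$ is a union of parallel lines, $L_0$ and $L_1$ are parallel, and $W$ is the open strip between them.

Suppose that some $z\in L_0$ belongs to $U$. Let $O'\subseteq O$ be the open disc of half the radius, tangent to $L_1$ at $a_1$. Take $z'$ just beyond $L_0$ and close to $z$. The part of $\operatorname{conv}(O'\cup\{z'\})$ outside $W$ lies in a small neighborhood of $z$. So the interior of this hull lies in a maximal open convex set $W'\subseteq U$.

As before, $W'$ misses $L_1$, so it is a union of lines parallel to $L_1$. It meets both sides of $L_0$, so it contains $L_0$. This is impossible because $a_0\in S$. Hence $L_0\subseteq S$. ∎

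### 5.3. Arbitrary Dimension.

The general case follows by taking planar sections.

**Theorem 5.5.** *For a closed set $S\subseteq\mathbb R^d$, the following are equivalent.*

1. *$S$ is determined in every game with scalar values.*
2. *$S$ is determined in every finite game.*
3. *$S$ is convex, has convex complement, or is a union of parallel hyperplanes.*

*Proof.* By Proposition 5.1, only $(2)\Rightarrow(3)$ remains, and we may assume $d\ge2$. Let $P$ be an affine plane. Restricting to games with payoffs in $P$ shows that $S\cap P$ is universally determined in $P$. So Proposition 5.4 applies to every planar section. Suppose that neither $S$ nor $U$ is convex.

First, $S$ contains a hyperplane. By Motzkin's theorem, there is an open ball $O\subseteq U$ with distinct boundary points $a_0,a_1\in S$. Let $H$ be the tangent hyperplane at $a_0$. Take any line $L\subseteq H$ through $a_0$, and let $P$ be the plane containing $L$ and $a_1$. The section $S\cap P$ is not convex, so it is striped or has convex complement in $P$. In both cases it contains a line through $a_0$. That line misses the disc $O\cap P$, so it equals $L$. Thus $H\subseteq S$.

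Next, choose two points of $U$ with a point of $S$ between them. Since $U$ is open, a small rotation about the middle point ensures that the line $L$ through them is not parallel to $H$. Let $z\notin L$, and let $P$ be the plane containing $L$ and $z$. The section $S\cap P$ has nonconvex complement in $P$, so it is convex or striped. It is also a proper closed subset of $P$ containing the line $H\cap P$. In either case, it is a union of lines parallel to $H\cap P$.

Consequently, $z\in S$ if and only if $S$ contains the point where $L$ meets the hyperplane through $z$ parallel to $H$. So $S$ is striped. ∎

The proof used only games in which one player has two actions. Combining the theorem with Proposition 2.8 identifies the nonlinear criteria for which a minimax theorem always holds.

**Corollary 5.6.** *A continuous function $g:\mathbb R^d\to\mathbb R$ has a uniform value in every finite game if and only if each set $\{g\le c\}$ is convex, has convex complement, or is a union of parallel hyperplanes.*

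## Appendix A. Examples.

A dictator need not control any single round. Let $\mathcal X=B(0,2)$, $\mathcal Y=B(0,1)$ and $f(x,y)=x+y$. Then $v(p)=-\|p\|$, so $\mathcal X$ is a dictator with $C=B(0,1)$. Every closed set is determined, although no action of $\mathcal X$ fixes the payoff.

Saddle points in all the scalar games do not suffice. Telgarsky [14, Appendix A] considers the $2\times2$ game $f(x,y)=(x_1y_1,x_2y_2)$. Here $v(p)=p_1p_2/(p_1+p_2)$ when $p_1p_2>0$, and $v(p)=0$ otherwise. This function is odd and nonlinear, so it is neither convex nor concave. By Theorem 3.2, some union of two disjoint compact convex sets is undetermined.

## Appendix B. Geometric Facts.

*Proof of Theorem 2.4.* Let $K$ be a nonempty closed set satisfying (1), and let $\psi_t$ be a nearest point of $K$ to $\phi_t$. The points $\psi_t$ stay in a bounded set, so $\|f(x,y)-\psi_t\|\le M$ for a constant $M$. By (1), $\mathcal X$ can choose $x_{t+1}$ so that
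$$\langle\phi_t-\psi_t,f(x_{t+1},y)-\psi_t\rangle\le1/t\qquad\text{for all }y.$$
Expanding $\|\phi_{t+1}-\psi_t\|^2$ gives
$$(t+1)^2\rho(\phi_{t+1},K)^2\le t^2\rho(\phi_t,K)^2+2+M^2 .$$
So $\rho(\phi_t,K)=O(t^{-1/2})$, uniformly over the strategies of $\mathcal Y$.

Conversely, fix a strategy with which $\mathcal X$ approaches a closed set $S$. Let $R_t$ be the set of values of $\phi_t$ compatible with this strategy, and put
$$K:=\bigcap_n\overline{\bigcup_{t\ge n}R_t}.$$
This is a nonempty compact subset of $S$. Suppose that (1) fails at $\phi,\psi$. Then, with $p:=\phi-\psi$, we have $v^+(p)>\langle p,\psi\rangle+\tau$ for some $\tau>0$.

Take compatible histories of lengths $t_n\to\infty$ whose averages tend to $\psi$, and fix $\eta>0$. Extend each history by $\lfloor\eta t_n\rfloor$ rounds, in which $\mathcal Y$ answers the prescribed action of $\mathcal X$ so that $\langle p,f-\psi\rangle\ge\tau$. A subsequence of the new averages converges to a point $\psi+\theta(w-\psi)$ of $K$, where $\theta=\eta/(1+\eta)$, $\|w\|\le\gamma$ and $\langle p,w-\psi\rangle\ge\tau$. Its squared distance to $\phi$ is at most $\|p\|^2-2\theta\tau+4\theta^2\gamma^2$. For small $\eta$, this contradicts the choice of $\psi$ as a nearest point. ∎

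*Proof of Proposition 2.5.* (1) A maximizer $\psi$ of $\langle p,\cdot\rangle$ on an $\mathcal X$-set is a nearest point to $\psi+p$, so $v^+(p)\le\langle p,\psi\rangle$. Conversely, let $S$ be closed and convex with $v^+\le\sigma_S$. If $\psi$ is the projection of $\phi$ onto $S$, then $\sigma_S(\phi-\psi)=\langle\phi-\psi,\psi\rangle$. So $S$ satisfies (1), and the first half of the preceding proof applies. The statements for $\mathcal Y$ follow by exchanging the players.

(2) Let $K$ be an $\mathcal X$-set in the union, and let $K'$ be a nonempty intersection of $K$ with one of the sets. Then $K'$ is at positive distance from the rest of $K$. If $\psi$ is a nearest point of $K'$ to $\phi$, it is therefore a nearest point of $K$ to $\psi+\eta(\phi-\psi)$ for small $\eta>0$. By homogeneity, $K'$ satisfies (1).

(3) Let $K_n\to K$, and let $\psi$ be a nearest point of $K$ to $\phi$. Then $\psi$ is the unique nearest point of $K$ to $\phi':=(\phi+\psi)/2$. So nearest points of $K_n$ to $\phi'$ converge to $\psi$. Pass to the limit in (1), and use homogeneity. ∎

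## References

1. S. As Soulaimani, M. Quincampoix and S. Sorin, *Repeated games and qualitative differential games: approachability and comparison of strategies*, SIAM Journal on Control and Optimization **48** (2009), 2461–2479.
2. D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific Journal of Mathematics **6** (1956), 1–8.
3. E. Casini and P. L. Papini, *A counterexample to the infinity version of the Hyers and Ulam stability theorem*, Proceedings of the American Mathematical Society **118** (1993), 885–890.
4. J. Flesch, R. Laraki and V. Perchet, *Approachability of convex sets in generalized quitting games*, arXiv:1609.08870.
5. T.-F. Hou, *Approachability in a two-person game*, Annals of Mathematical Statistics **42** (1971), 735–744.
6. D. H. Hyers and S. M. Ulam, *Approximately convex functions*, Proceedings of the American Mathematical Society **3** (1952), 821–828.
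7. N. J. Kalton, *The three space problem for locally bounded F-spaces*, Compositio Mathematica **37** (1978), 243–276.
8. N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.
9. T. Motzkin, *Sur quelques propriétés caractéristiques des ensembles convexes*, Rendiconti dell'Accademia Nazionale dei Lincei **21** (1935), 562–567.
10. V. Perchet, *Approachability, regret and calibration: implications and equivalences*, Journal of Dynamics and Games **1** (2014), 181–254; arXiv:1301.2663.
11. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.
12. V. Roos, *Nonexistence of global characteristics for viscosity solutions*, Analysis & PDE **13** (2020), 1145–1172.
13. X. Spinat, *A necessary and sufficient condition for approachability*, Mathematics of Operations Research **27** (2002), 31–44.
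14. M. Telgarsky, *Blackwell approachability and minimax theory*, arXiv:1110.1514, 2011.
15. N. Vieille, *Weak approachability*, Mathematics of Operations Research **17** (1992), 781–791.
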